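# Edge of Stability Can Last Forever on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For logistic regression on linearly separable data, the Edge of Stability is temporary: gradient descent drives the loss to zero with any constant learning rate $\eta$. We show that one hidden linear layer can make it permanent, even for arbitrarily small $\eta$. We study a two-layer linear network of any fixed width $h\ge2$ with two outputs. Each output is trained with logistic loss on two separable datapoints of margin about $\gamma$, taken from a neighborhood of an explicit configuration. Let $C_0\gamma\le\eta\le\sqrt\gamma$, where $C_0$ depends only on $h$, and draw the initialization from any fixed density. With probability tending to one as $\gamma\to0$, the sharpness rises to $(2+O(\gamma/\eta))/\eta$ and stays there forever, while exactly half of the training set is misclassified at every step. The scale $\eta\asymp\gamma$ is sharp: for $h\ge4$ and almost every initialization, the loss decreases to zero once $\gamma$ and $\eta/\gamma$ are small enough. We also prove that softmax cross-entropy has the same trap on six separable points in three classes, for an open set of initializations.

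## 1 Introduction

The classical analysis of gradient descent requires the sharpness, the largest eigenvalue of the loss Hessian, to stay below $2/\eta$. Cohen et al. (2021) found that neural networks do not respect this requirement. The sharpness climbs to $2/\eta$ (Progressive Sharpening) and then hovers there (Edge of Stability). With classification losses they also saw a third phase, in which the training set is fitted and the sharpness falls again.

For linear predictors on separable data, the third phase is guaranteed at every learning rate (Wu et al., 2023; 2024). Kapoor & Ge (2026) found oscillations that never end in a rank-1 linear network trained on two datapoints, but only in a limiting system where the margin is zero. They leave open the extension to linearly separable datasets. We ask whether a linear network can remain at the Edge of Stability forever on data with a positive margin.

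### 1.1 Our Contributions

The answer depends on the number of outputs. In the tied rank-1 model of Kapoor & Ge, a positive margin rules out bounded perpetual oscillation (Theorem 4.1). We therefore take two perpendicular copies of their two-point problem and let them share a hidden layer.

Our main result, Theorem 4.6, follows this network from a random initialization for all time. For small $\gamma$ and $C_0\gamma\le\eta\le\sqrt\gamma$, with high probability, it sharpens, reaches the Edge of Stability and never leaves. Its training accuracy is then exactly $1/2$ forever. Both layers are trained, no noise is injected, and nothing is assumed about the trajectory.

Theorem 4.7 shows that the learning rate causes this failure. For width at least 4, training on the same data succeeds when $\gamma$ and $\eta/\gamma$ are below a constant that depends on the initialization. Theorem 4.8 gives a trap for three-class softmax classification, from an open set of initializations.

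The main difficulty is that noiseless gradient descent can cross $2/\eta$ without oscillating, because the unstable directions were strongly contracted beforehand. We prove that only an exponentially small volume of initializations can travel far in this way.

## 2 Related Work

We begin with separable data. Wu et al. (2023; 2024) and Tarmoun et al. (2026) analyze linear predictors with large steps. Cai et al. (2024) treat two-layer networks with a fixed output layer, and Nguyen et al. (2026) treat a minimal ReLU classifier. Implicit bias results for fully trained networks use gradient flow, restrict the steps, or assume that the loss becomes small (Gunasekar et al., 2018; Ji & Telgarsky, 2019; Lyu & Li, 2020). Our result shows that a small constant learning rate, chosen independently of the margin, does not secure that last assumption.

Next, we discuss non-convergence. Cycles are known for non-separable logistic regression (Meng et al., 2024) and for matrix factorization with squared loss (Chen & Bruna, 2023; Ghosh et al., 2025). These objectives have finite minimizers, whereas ours does not. The principle that stability limits the predictors a network can reach appears in Nacson et al. (2022).

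Our proof uses several earlier ideas. At $\gamma=0$ our model splits into two vector-valued copies of the model of Ahn et al. (2023), whose oscillation follows a bifurcation curve (Song & Yun, 2023). The feedback from oscillation to sharpness is the self-stabilization of Damian et al. (2023); see also Cohen et al. (2025), Berthier (2026) and Triggiano (2026). Delayed loss of stability was studied by Neishtadt (1987) and Baesens (1991), and for optimizers by Itin (2026).

## 3 Preliminaries and Notation

### 3.1 Two-Layer Linear Model

The network is $f(\mathbf x)=W\mathbf x$ with $W=A^TV$, where $A=[a_1,a_2]$ and $V=[v_1,v_2]$ lie in $\mathbb R^{h\times2}$. Write $\theta=(A,V)$ and $N=\|\theta\|^2$. Each datapoint belongs to one of two binary tasks, and task $k$ uses output $k$. With $\ell(z)=\log(1+e^{-z})$, the loss and the gradient descent map are
$$L(\theta)=F(W)=\sum_{k=1}^2\ \sum_{(\mathbf x,y)\in\text{task }k}\ell\big(yf_k(\mathbf x)\big),\qquad \Psi(\theta)=\theta-\eta\nabla L(\theta).$$

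The same objective describes a single binary classifier: the linear convolutional network $a_1^TV\mathbf x^{(1)}+a_2^TV\mathbf x^{(2)}$ on inputs with one nonzero patch. Our two-output results therefore also apply to that network, on four linearly separable points in $\mathbb R^4$.

A prime on a state variable denotes its next iterate. We write $\bar k=3-k$, and $|\mathcal S|$ is the Lebesgue measure of a set $\mathcal S$.

### 3.2 Definitions

**Definition 1** (Sharpness)**.** The sharpness is $\lambda_1^H(\theta)=\lambda_{\max}(\nabla^2L(\theta))$.

**Definition 2** (Perpetual Edge of Stability)**.** A trajectory is at a *perpetual Edge of Stability* with tolerance $\Delta$ if it is bounded and, from some time on, $|\eta\lambda_1^H-2|\le\Delta$ and the predicted label of every training point changes at every step.

The oscillation in Definition 2 is in the weights and predictions. We do not claim that the total loss or the sharpness fails to converge.

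### 3.3 Data Setup

**Two Tasks.** In the reference dataset, task 1 has inputs $(1,\pm\gamma)$ with labels $\pm1$, and task 2 has inputs $(\pm\gamma,1)$ with labels $\pm1$. The family $\mathcal D_\gamma$ contains all datasets obtained by moving each input by at most $\gamma^2$. Each task is linearly separable with margin at least $\gamma-\gamma^2$.

**Three Classes.** Let $o_0,o_1,o_2$ be the projections of the standard basis of $\mathbb R^3$ onto the plane $\mathbf 1^\perp\cong\mathbb R^2$, in counterclockwise order. Let $u_j$ be the unit bisector of $o_j$ and $o_{j+1}$, and let $J$ be the rotation by $90^\circ$. The six inputs are $(u_j\pm\gamma Ju_j)/\sqrt2$, with labels $j+1$ and $j$ respectively (mod 3). The family $\mathcal D^3_\gamma$ again allows moves of size $\gamma^2$. For small $\gamma$, the logits $o_j^T\mathbf x$ classify these points correctly.

### 3.4 Volume Analysis

We use three standard facts.

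- **(F1)** *Area formula.* If a smooth map $\Phi$ is at most $M$-to-one on $\mathcal S$ and $|\det D\Phi|\ge d>0$ there, then $|\mathcal S|\le M|\Phi(\mathcal S)|/d$.
- **(F2)** *Uniform finiteness* (Khovanskii, 1991; Wilkie, 1996). In a family of sets definable with polynomials and $\exp$, the number of isolated points is uniformly bounded. Hence every point has at most $\mathfrak m=\mathfrak m(h)$ preimages under $\Psi$ at which $\det D\Psi\neq0$, for all $\eta$ and all choices of the four datapoints.
- **(F3)** *Cartan's estimate* (Levin, 1996). If $D$ is holomorphic on $|\zeta|\le3/2$, $|D|\le M$ and $|D(0)|\ge1/2$, then $|\{\zeta\in[0,1]:|D(\zeta)|<d\}|\le Cd^\alpha$ for all $d>0$. Here $C$ and $\alpha\in(0,1]$ depend only on $M$.

## 4 Analysis of Gradient Descent Dynamics

### 4.1 Single Output

**Theorem 4.1** (No Bounded Oscillation with One Output)**.**

1. *Train the rank-1 model $q^Tuv^T\mathbf x$, with $u_0=q_0$, by gradient descent on the logistic loss of any linearly separable dataset. For every $\eta$, each bounded trajectory converges to a fixed point with $q=0$.*
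2. *Train $a_1^TV\mathbf x$ on task 1 of the reference dataset alone, with $\gamma>0$ and $\eta<1$. If $a_1,v_1,v_2$ are initially linearly independent, the trajectory is unbounded.*

We defer the proof to Appendix A.1.

### 4.2 Two Outputs

Put $\rho=\gamma/\eta$ and $\varepsilon=\eta\gamma$. Lemmas 4.2–4.5 assume a dataset in $\mathcal D_\gamma$ and
$$\eta^2\le\gamma\le\rho_0\eta\tag{1}$$
for a small constant $\rho_0$. Then $\eta\le\rho$, $\gamma\le\rho^2$ and $\varepsilon=\eta^2\rho$.

Let $c_k=a_k^Tv_k$ and $m_k=a_k^Tv_{\bar k}$. The two signed outputs of task $k$ are approximately $\gamma m_k\pm c_k$. Thus $m_k$ separates the two points and $c_k$ shifts both. We call $(a_k,v_k)$ *block $k$* and write $N_k=\|a_k\|^2+\|v_k\|^2$. Define
$$b_k^+=\frac{a_k+v_k}{\sqrt2},\qquad b_1^-=\frac{a_1-v_1}{\sqrt2},\qquad b_2^-=\frac{v_2-a_2}{\sqrt2},$$
so that $\|b_k^\pm\|^2=N_k/2\pm c_k$. Let $\kappa^\pm$ be the cosine of the angle between $b_1^\pm$ and $b_2^\pm$, and set
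$$r_k=2\eta\|b_k^+\|\|b_k^-\|=\eta\sqrt{N_k^2-4c_k^2},\qquad \nu=(\kappa^++\kappa^-)\sqrt{r_1r_2},\qquad T(c)=\tanh(c/2).$$

**Lemma 4.2** (Reduced Dynamics)**.** *Fix $H\ge5$ and let $\rho_0$ be small in terms of $H$. If $3\le r_k\le H$ and $|c_k|\le H+1$ for both $k$, and $\kappa^\pm\ge0.9$, then the next iterate also has $\kappa^\pm\ge0.9$, and*
$$c_k'=c_k-r_kT(c_k)+O(\rho^2),\qquad r_k'=r_k+\eta^2\big[\rho\nu-r_kT(c_k)^2+O(\rho^2)\big].\tag{2}$$

The stability threshold is $r_k=4$. The margin pushes $r_k$ up through $\rho\nu$, and oscillation of $c_k$ pulls it down. We call block $k$ **locked** if
$$r_k\ge4+\rho/8\quad\text{and}\quad|c_k|\ge\rho^{2/3}.$$
Lemma A.3 shows that locking is permanent. The next three lemmas show that it occurs. Let $\Omega=\{\theta: b_k^\pm\ne0,\ \kappa^\pm>-1\}$, which is open and has full measure for $h\ge2$, and let
$$\mathcal E=\{\theta:\ 3\le r_k\le3+2\sqrt\rho,\ \ |c_k|\le\rho\ \ (k=1,2),\ \ \kappa^\pm\ge0.9\}.$$

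**Lemma 4.3** (Progressive Sharpening)**.** *Let $\mathcal K\subset\Omega$ be compact and $\gamma\le\gamma_0(\mathcal K)$. For $\theta_0\in\mathcal K$, the first time $t_1$ with $\min_kr_k\ge3$ satisfies $t_1\le C\varepsilon^{-1}\log(1/\eta)$ for an absolute constant $C$, and $\theta_{t_1}\in\mathcal E$.*

**Lemma 4.4** (Limited Concentration)**.** *There are $C_1,\beta>0$ depending only on $h$ such that, in the setting of Lemma 4.3, every Borel set $\mathcal S$ satisfies*
$$|\{\theta_0\in\mathcal K:\theta_{t_1}\in\mathcal S\}|\le e^{C_1/\varepsilon}|\mathcal S|^\beta.$$

**Lemma 4.5** (Locking Is Typical)**.** *For every $\Lambda>0$ there are $H$ and $\rho_0$, depending on $\Lambda$ and $h$, with the following property. Outside a subset of $\mathcal E$ of measure at most $e^{-\Lambda/\varepsilon}$, a trajectory started in $\mathcal E$ has both blocks locked within $H/\varepsilon$ steps, and $r_1,r_2\le H-1/2$ up to that time.*

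The constant $\Lambda$ is arbitrary, while $C_1$ and $\beta$ are fixed. This gives our main result.

**Theorem 4.6** (Perpetual Edge of Stability from Random Initialization)**.** *Fix $h\ge2$. There are constants $C_0,C$ depending only on $h$ with the following property. Draw $\theta_0$ from any fixed distribution with a density. With probability tending to $1$ as $\gamma\to0$, uniformly over datasets in $\mathcal D_\gamma$ and learning rates $C_0\gamma\le\eta\le\sqrt\gamma$, the following hold simultaneously for all $t\ge C\log(1/\eta)/(\eta\gamma)$:*

1. *$|\eta\lambda_1^H(\theta_t)-2|\le C\gamma/\eta$ and $\|\theta_t\|^2\le9/\eta$.*
2. *Exactly two of the four datapoints are misclassified at time $t$, and the other two are misclassified at time $t+1$.*
3. *$|L(\theta_t)-4\log2|\le C\gamma/\eta$.*

The value $4\log 2$ is the loss of the zero predictor. Taking $\gamma=\eta/C_0$ shows that every sufficiently small learning rate fails in this way, with high probability, on some separable dataset. We defer the proofs of the theorem and the lemmas to Appendix A.2.

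#### 4.2.1 Learning Rates Below the Margin

**Theorem 4.7** (Convergence Below the Margin Scale)**.** *Let $h\ge4$ and let the four columns of $\theta_0$ be linearly independent. There is $\delta_0=\delta_0(\theta_0)>0$ such that, for $\gamma\le\delta_0$, $\eta\le\delta_0\gamma$ and every dataset in $\mathcal D_\gamma$, the loss decreases monotonically to $0$.*

We defer the proof to Appendix A.3.

### 4.3 Three Classes

The trap does not depend on having separate tasks.

**Theorem 4.8** (Softmax Cross-Entropy)**.** *There are absolute constants $C_0,C$ with the following property. Train a fully connected two-layer linear network of width $h\ge2$ with three outputs, using the summed cross-entropy loss on a dataset in $\mathcal D_\gamma^3$. If $C_0\gamma\le\eta\le\sqrt\gamma$, then a nonempty open set of initializations is at a perpetual Edge of Stability with tolerance $C\gamma/\eta$. Along these trajectories, exactly three of the six points are misclassified at every step.*

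We defer the proof to Appendix A.4.

## 5 Difference Between One Output and Two Outputs

**Source of the Trap.** With task 1 alone, the sharp direction has curvature about $(\|a_1\|^2+\|v_1\|^2)/2$, while separation is measured by $\gamma a_1^Tv_2$. The vector $v_2$ can grow without raising that curvature. Task 2 places $v_2$ in a sharp block of its own. Once both blocks oscillate, all weights are held at size $\eta^{-1/2}$. The separation is then $O(\gamma/\eta)$, which is smaller than the oscillation of size $\sqrt{\gamma/\eta}$.

**Existence of a Critical Learning Rate.** Without the hidden layer, our objective is separable logistic regression and every learning rate succeeds (Wu et al., 2024). With it, Theorems 4.6 and 4.7 place a transition at $\eta\asymp\gamma$. The initial sharpness is $O(1)$, so it gives no warning of this transition.

## 6 Conclusion and Future Directions

We proved that gradient descent on a two-output linear network can pass from a random initialization to a permanent Edge of Stability on separable data. Our datasets lie near specific configurations, and our constants are not explicit. We leave open the range $\eta>\sqrt\gamma$ and random initialization in the softmax case. The main open problem is to characterize the separable datasets that have such a trap.

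## A Model Analysis

Define $g_k=\partial F/\partial c_k$ and $\gamma p_k=-\partial F/\partial m_k$. The updates are exactly
$$a_k'=a_k-\eta g_kv_k+\varepsilon p_kv_{\bar k},\qquad v_k'=v_k-\eta g_ka_k+\varepsilon p_{\bar k}a_{\bar k}.\tag{3}$$
Put $\omega=\gamma(1+N)$. The signed outputs of task $k$ are $(\pm1+O(\gamma^2))c_k+(\gamma+O(\gamma^2))m_k$. Hence $g_k$ and $p_k$ are bounded, and
$$g_k=\frac{\sinh c_k}{\cosh\gamma m_k+\cosh c_k}+O(\gamma\omega),\qquad p_k=1-\frac{\sinh\gamma m_k}{\cosh\gamma m_k+\cosh c_k}+O(\gamma+\gamma\omega).\tag{4}$$
The errors vanish for the reference dataset. For $\omega\le1$, this gives $g_k=T(c_k)(1+O(\omega^2))+O(\gamma\omega)$ and $p_k=1+O(\omega)$.

### A.1 Proof of Theorem 4.1

Part 1 extends the monotonicity argument of Kapoor & Ge. We have $u_t=q_t$ for all $t$. Let $w_*$ separate the data. On a bounded trajectory the weights $-\ell'$ are bounded below, so $v_t^Tw_*$ increases by at least a constant times $\|q_t\|^2$. Therefore $\sum_t\|q_t\|^2<\infty$. Thus $q_t\to0$, and $v_t$ converges because $\|v_{t+1}-v_t\|=O(\|q_t\|^2)$.

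For part 2, choose a vector whose inner products $\beta^+,\beta^-,\beta$ with the initial $b_1^+,b_1^-,v_2$ are positive. By (3), these numbers evolve as
$$(\beta^\pm)'=(1\mp\eta g_1)\beta^\pm+\varepsilon p_1\beta/\sqrt2,\qquad\beta'=\beta+\varepsilon p_1(\beta^++\beta^-)/\sqrt2 .$$
All coefficients are positive. On a bounded trajectory $p_1\ge p_*>0$, so $\beta_{t+2}\ge(1+\varepsilon^2p_*^2)\beta_t$. This contradicts boundedness. ∎

### A.2 Two-Output Setting

We first prove the theorem and then give the supporting lemmas. Constants may depend on $h$. For fixed parameters, the exceptional sets below are definable as in (F2), and hence Borel.

#### A.2.1 Proof of Theorem 4.6

Apply Lemma 4.5 with $\Lambda=(C_1+1)/\beta$ to obtain $H$. Take $\rho_0$ small enough for all the lemmas with this $H$, and set $C_0=1/\rho_0$.

Let $\mathcal K\subset\Omega$ be compact and let $\gamma$ be small. By Lemmas 4.3–4.5, all $\theta_0\in\mathcal K$ outside a set of measure $e^{-1/\varepsilon}$ have both blocks locked by time $t_1+H/\varepsilon$, with $r_k\le H-1/2$. The probability of $\mathcal K$ can be made arbitrarily close to 1, and the law of $\theta_0$ is absolutely continuous. So this event has probability tending to 1, uniformly as claimed.

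On this event, apply Lemma 4.2 and Lemma A.3 inductively to both blocks from time $t_1$, with $\mu=\eta^2$ and $5.4\le\nu\le2H$. Both blocks remain locked forever. After $2H/\varepsilon$ further steps,
$$r_k=4+O(\rho),\qquad\sqrt\rho/4\le|c_k|\le4\sqrt{H\rho},$$
and $c_k$ changes sign at every step.

Since $\eta N_k=r_k+O(\eta^2)$, equation (8) below gives statement 1. The signed outputs are $\pm c_k+O(\rho)$, which gives statement 2. Taylor expansion of $\ell$ at 0 gives statement 3. ∎

#### A.2.2 One-Step Estimates

**Lemma A.1.** *Let $\eta$ be small. Then*
$$c_k'=(1+\eta^2g_k^2)c_k-\eta N_kg_k+O(\varepsilon N).\tag{5}$$
*Suppose that $\omega\le1$ and that the four lengths $\|b_k^\pm\|$ have bounded ratios. Let $\chi=\max_k(\eta|T(c_k)|+|c_k|/N)$. Then the directions of the $b_k^\pm$ move by $O(\varepsilon)$, and*
$$r_k'=(1-\eta^2g_k^2)r_k+\varepsilon\nu+O\big(\varepsilon(\omega+\chi)r_k\big),\tag{6}$$
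$$(\kappa^\pm)'=\kappa^\pm+\varepsilon\Big(\sqrt{r_1/r_2}+\sqrt{r_2/r_1}\Big)\big(1-(\kappa^\pm)^2\big)+O\big(\varepsilon(\omega+\chi)\big).\tag{7}$$
*Under (1), if $\eta N$ is bounded, then*
$$\eta\nabla^2L=\lambda_1e_1e_1^T+\lambda_2e_2e_2^T+O\big(\eta\max_k|T(c_k)|+\varepsilon\big).\tag{8}$$
*Here $e_k=\nabla c_k/\sqrt{N_k}$ are orthonormal, and*
$$0\le\lambda_k=\eta N_k\,\partial_{c_k}^2F=\tfrac12\eta N_k\big(1-T(c_k)^2\big)+O(\rho^2).$$

*Proof.* Equation (5) is the inner product of the two updates in (3). Their sum and difference give
$$(b_k^\pm)'=(1\mp\eta g_k)b_k^\pm+\varepsilon b_{\bar k}^\pm+O(\varepsilon\omega\sqrt N).\tag{9}$$
Thus $\|b_k^\pm\|$ is multiplied by $1\mp\eta g_k+\varepsilon\kappa^\pm\|b_{\bar k}^\pm\|/\|b_k^\pm\|+O(\varepsilon\omega)$. Its direction moves by the component of $\varepsilon b_{\bar k}^\pm/\|b_k^\pm\|$ orthogonal to $b_k^\pm$, up to $O(\varepsilon(\omega+\chi))$. Substituting $\|b_k^\pm\|=\sqrt{r_k/2\eta}\,(1+O(\chi))$ gives (6) and (7).

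For (8), apply the chain rule to $F(W)$. We have $\partial_{c_k}\partial_{m_k}F=O(\gamma|T(c_k)|+\gamma^2)$ and $\partial_{m_k}^2F=O(\gamma^2)$, and these terms are multiplied by $O(\eta N)$. The terms containing second derivatives of $W$ contribute $O(\eta\max_k|g_k|+\varepsilon)$. Since $\gamma\le\eta$, all are within the stated error. ∎

*Proof of Lemma 4.2.* Here $\omega$ and $\chi$ are $O(\rho)$. Also $g_k=T(c_k)+O(\rho^2)$, $\eta N_k=r_k+O(\eta^2)$ and $\varepsilon N=O(\rho^2)$. So (5) and (6) give (2). By (7), $\kappa^\pm$ changes by $O(\varepsilon)$ and increases whenever it lies in $[0.9,0.95]$. ∎

#### A.2.3 Progressive Sharpening

The next lemma does not assume (1).

**Lemma A.2** (Alignment)**.** *Let $\mathcal K\subset\Omega$ be compact and $\iota>0$. There are $C,\gamma_0$ depending on $\mathcal K$ and $\iota$ with the following property. If $\gamma\le\gamma_0$, $\eta\le\sqrt\gamma$ and $\theta_0\in\mathcal K$, there is $t_0\in[1/\varepsilon,C/\varepsilon]$ such that $N\le C$ up to time $t_0$, and at time $t_0$*
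$$|c_k|\le C\gamma,\qquad\kappa^\pm\ge1-\iota,\qquad|r_1/r_2-1|\le\iota,\qquad N_k\ge1/\iota .$$
*Moreover, $b_k^\pm$ is then within $C\gamma$ of the span of the initial $b_1^\pm,b_2^\pm$.*

*Proof.* Let $w_k=\sqrt{r_k/2\eta}$. On any compact subset of $\Omega$, (5) gives
$$|c_k'|\le(1-\eta/C)|c_k|+C\varepsilon.\tag{10}$$
In one step, $w_k$ changes by $O(\eta^2+\varepsilon)$ and the directions change by $O(\varepsilon)$. Over the first $\lceil\eta^{-1}\log^2(1/\gamma)\rceil$ steps, these changes sum to $o(1)$ as $\gamma\to0$. So the trajectory stays in a fixed compact subset of $\Omega$ and reaches $|c_k|=O(\gamma)$.

By (10), this bound persists on compact subsets of $\Omega$. Equations (6) and (7) are then an Euler scheme, with step $\varepsilon$ and error $O(\varepsilon\gamma)$ per step, for
$$\frac{dw_k}{ds}=\frac{\kappa^++\kappa^-}2\,w_{\bar k},\qquad\frac{d\kappa^\pm}{ds}=\Big(\frac{w_1}{w_2}+\frac{w_2}{w_1}\Big)\big(1-(\kappa^\pm)^2\big).$$
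Let $\tilde s=\int_0^s(w_1/w_2+w_2/w_1)\ge2s$. Each $\kappa^\pm$ equals $1$ or $\tanh(\tilde s+\text{const})$. Also $w_1^2-w_2^2$ is constant, $w_k\le Ce^s$, and
$$\frac{d\log(w_1w_2)}{d\tilde s}=\frac{\kappa^++\kappa^-}2.$$
Hence the solution exists for all $s$, and $\kappa^\pm\to1$, $w_k\to\infty$ and $w_1/w_2\to1$, uniformly over our compact set of starting points. Convergence of the Euler scheme on a long fixed interval gives the displayed bounds.

For the last assertion, project (9) onto the orthogonal complement of the initial span. Since $\sum_{t\le t_0}(\eta|g_k|+\varepsilon)=O(1)$, Grönwall's inequality bounds the projection by $O(\gamma)$. ∎

*Proof of Lemma 4.3.* Apply Lemma A.2 with $\iota=0.01$. From time $t_0$ on, consider the conditions
$$\tfrac12\le r_1/r_2\le2,\qquad\kappa^\pm\ge0.9,\qquad N_k\ge1,\qquad r_k\le3.5,\qquad|c_k|\le\sqrt\gamma .$$
While they hold, Lemma A.1 gives, with absolute constants,
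$$r_k'-r_k=\varepsilon\nu+O(\varepsilon\rho r_k)\in[\varepsilon r_k,3\varepsilon r_k],\qquad|c_k'|\le(1-r_k/20)|c_k|+C\gamma r_k.\tag{11}$$
The bounds on $c_k$ and $N_k$ therefore persist, and $\kappa^\pm\ge0.9$ persists as in Lemma 4.2. The increments of $r_1$ and $r_2$ agree up to a factor $1+O(\rho)$, so
$$|r_1-r_2|\le0.01\,r_2(t_0)+C\rho r_1.$$
Thus all the conditions hold until $t_1$, and geometric growth gives the bound on $t_1$. Since $r_2(t_0)=O_{\mathcal K}(\eta)$, we have $|r_1-r_2|\le\sqrt\rho$ at time $t_1$ for small $\gamma$. Finally $\sqrt\gamma\le\rho$, so $\theta_{t_1}\in\mathcal E$. ∎

#### A.2.4 Proof of Lemma 4.4

Let $t_a$ be the first time with $\eta N>1$. We distinguish three kinds of steps before $t_1$.

**Steps before $t_a$.** On the ball $\eta N\le1$, (8) gives $\|\eta\nabla^2L\|\le0.6$. So $\Psi$ is injective there, and $\log(1/|\det D\Psi|)\le C\eta(1+N)$. Up to time $t_0$ these terms sum to $O_{\mathcal K}(\eta/\varepsilon)\le1/\varepsilon$. From $t_0$ to $t_a$ they sum to $O(1/\varepsilon)$, by the geometric growth in (11).

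**Regular steps.** By (11), there are $O(1/\varepsilon)$ steps in $[t_a,t_1)$. Also $\sum_{t_0\le t<t_a}r_k\ge1/(C\varepsilon)$, so $|c_k|\le C\gamma$ on $[t_a,t_1)$ with an absolute constant.

Let $\tilde\lambda_k$ be $\lambda_k$ with $\partial_{c_k}^2F$ evaluated at $c_k=0$. Since $\partial_{c_k}^3F=O(|c_k|+\gamma\omega)$, we have $\lambda_k-\tilde\lambda_k=O(\gamma^2)=O(\varepsilon)$. By (8), the eigenvalues of $D\Psi$ are within $O(\varepsilon)$ of
$$1-\tilde\lambda_1,\quad 1-\tilde\lambda_2,\quad 1,\ \dots,\ 1.$$
In each step $\eta N_k$ increases by at least $\varepsilon/C$, while $\gamma m_k$ changes by only $O(\varepsilon\rho)$. Hence $\tilde\lambda_k$ increases by at least $\varepsilon/C$.

Call a step *singular* if $\min_k|1-\tilde\lambda_k|\le C'\varepsilon$ for a large constant $C'$, and *regular* otherwise. There are at most $n_*=O(1)$ singular steps. The product of $|\det D\Psi|$ over any set of regular steps is at least $e^{-C/\varepsilon}$, because $\sum_{j\ge1}\log^+\!\big(C/(j\varepsilon)\big)=O(1/\varepsilon)$.

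**Singular steps.** These start in the star-shaped set $\mathcal U=\{\eta N\le7,\ |c_1|,|c_2|\le1\}$. For $\theta\in\mathcal U$ and complex $|\zeta|\le3/2$, the signed outputs at $\zeta\theta$ have modulus at most $2.5<\pi$. So $\zeta\mapsto\det D\Psi(\zeta\theta)$ is holomorphic and bounded by a constant on this disc, and it is at least $1/2$ at $\zeta=0$. Applying (F3) along each ray gives
$$|\{\theta\in\mathcal U:|\det D\Psi|<d\}|\le C\eta^{-2h}d^\alpha .$$
On the rest of $\mathcal U$, use (F1) and (F2). The choice $d=|\mathcal S|^{1/2}$ yields
$$|\mathcal U\cap\Psi^{-1}(\mathcal S)|\le C\eta^{-2h}|\mathcal S|^{\alpha/2},\tag{12}$$
which is trivial when $|\mathcal S|\ge1$.

**Combining the steps.** We may assume $|\mathcal S|\le1$. Partition $\mathcal K$ according to $t_a$, $t_1$ and the singular times. There are at most $\varepsilon^{-C}$ parts. On each part, pull $\mathcal S$ back from time $t_1$ to time 0. By (F1) and (F2), a run of steps with no singular step multiplies the measure by at most $e^{C/\varepsilon}$. At singular steps use (12). This proves the lemma with $\beta=(\alpha/2)^{n_*}$. ∎

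#### A.2.5 Locking

For $x\ge0$, define
$$P(x)=2\log\cosh(x/2),\qquad Q(x)=\frac{x^2}{P(x)},\qquad R(x)=\frac{2x}{T(x)},\qquad\phi_r(x)=rT(x)-x .$$
We have $dP/dx=T$, and $T$ is concave. Consequently $Q$ and $R$ increase from 4, and $x\le Q(x)<R(x)$ for $x>0$. Also
$$Q(x)=4+\tfrac{x^2}6+O(x^4),\qquad R(x)=4+\tfrac{x^2}3+O(x^4),\qquad\phi_r(x)=x+T(x)\big(r-R(x)\big).$$
Call $(r,c)$ *admissible* if $3\le r\le H$ and $Q(|c|)\le\max(r,4)+\rho/4$. This implies $|c|\le H+1$. Both blocks are admissible in $\mathcal E$.

**Lemma A.3.** *Fix $H\ge5$. Suppose a sequence starts at an admissible pair and, while admissible, satisfies*
$$c'=c-rT(c)+O(\rho^2),\qquad r'=r+\mu\big[\rho\nu-rT(c)^2+O(\rho^2)\big].$$
*Here $0<\mu\le3\rho^2$ is fixed and $\nu\in[5,2H]$ may vary with time. There is an absolute constant $\delta\in(0,0.1]$ with $R(\delta/4)<Q(\delta)$ such that, for small $\rho$, the following hold as long as the recursion does.*

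- *(a) Admissibility can fail only by $r$ exceeding $H$.*
- *(b) If the pair is not locked, or if $r\le4+\rho/4$, then $r'\ge r+\mu\rho$. A locked pair stays locked, and $c$ changes sign at every step.*
- *(c) Let the pair be locked at time $s$. Let $l\in[\rho^{2/3},\delta]$ and $n_0=\lceil40\rho^{-1}\log(1/\rho)\rceil$. If $t\ge s+n_0$, or if $t\ge s$ and $|c_s|\ge l$, then $|c_t|\ge l$ or $r_t<R(l)+\rho/5$.*
- *(d) If the pair is locked at time $s$, then $r_t\le\max(r_s+\rho,\,4+2H\rho)$ for $t\ge s$. For $t\ge s+2H/(\mu\rho)$, we have $r_t\le4+2H\rho$ and $\sqrt\rho/4\le|c_t|\le4\sqrt{H\rho}$.*

*Proof.* Write $x=|c|$ and $\bar r=\max(r,4)+\rho/4$, and define $X$ by $Q(X)=\bar r$. Then $x\le X$, $X^2\ge\rho$, and $c'=-\operatorname{sign}(c)\phi_r(x)+O(\rho^2)$. Fix a small absolute constant $d>0$.

**Growth of $r$.** If $r\le4+\rho/4$, admissibility gives $rT(c)^2\le3.1\rho$. If $x\le\rho^{2/3}$, then $rT(c)^2=O(\rho^{4/3})$. Since $\nu\ge5$, either case gives $r'\ge r+\mu\rho$. In all cases $|r'-r|=O(\rho^2)$. So the inequalities $r\ge3$ and $r\ge4+\rho/8$ are both preserved.

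**Upper bound on $x$.** Suppose first that $r\le4+d$. Then $X$ is small and $\phi_r$ increases on $[0,X]$, so
$$0\le\phi_r(x)\le X-T(X)\big(R(X)-Q(X)\big)\le X-X^3/20 .$$
Since $\rho^2\le\sqrt\rho\,X^3$, we get $Q(x')\le\bar r-X^4/C$ for an absolute $C$. Meanwhile $\bar r$ decreases by at most $O(\mu X^2)=O(\rho X^4)$. The constraint on $Q$ is therefore preserved.

Now suppose $4+d\le r\le H$. Consider first $x>0$ with $Q(x)\le r$, and put $y=\phi_r(x)$. Then $y>0$, because $xT(x)>P(x)$. Convexity of $P$ and the identity $rT(x)=x+y$ give
$$rP(y)-y^2\ge rP(x)-x^2\ge0.$$
The first inequality is strict unless $y=x$, in which case $r=R(x)>Q(x)$. Hence $Q(\phi_r(x))<r$, and this also holds at $x=0$. By compactness the gap is bounded below in terms of $H$. It absorbs the slack $\rho/4$ and the errors. This proves (a).

**Lower bound on $x$.** We claim that, for $l\in[\rho^{2/3},\delta]$,
$$x\ge l\ \text{ and }\ r\ge R(l)+\rho/10\quad\Longrightarrow\quad cc'<0\ \text{ and }\ x'\ge(1+\rho/40)\,l.\tag{13}$$
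Indeed, $\phi_r(l)\ge(1+\rho/25)l$, and concavity gives $\phi_r(x)\ge\min(\phi_r(l),\phi_r(X))$. If $r\le4+d$, the minimum is $\phi_r(l)$. Otherwise, since $P(X)\le X$,
$$\phi_r(X)\ge\phi_{\bar r}(X)-\rho/4\ge XT(X)-P(X)-\rho/4 .$$
The function $xT(x)-P(x)$ is positive and increasing, so this exceeds $2\delta$ if $\delta$ is small in terms of $d$. The error $O(\rho^2)$ is $o(\rho l)$, which proves (13). Taking $l=\rho^{2/3}$ completes (b).

**Part (c).** In $n_0$ steps, $r$ increases by at most $O(\rho^2\log(1/\rho))\le\rho/10$. So if $r_t\ge R(l)+\rho/5$, then $r\ge R(l)+\rho/10$ throughout $[\max(s,t-n_0),t]$. On this interval, (13) shows that $\min(x,l)$ grows by the factor $1+\rho/40$ until it reaches $l$, and then stays there. This takes at most $n_0$ steps.

**Part (d).** Take $l=2\sqrt{H\rho}$. If $x\ge l$, then $rT(c)^2\ge3H\rho$, so $r$ decreases by at least $\mu\rho$. By (c), after time $s+n_0$ this happens whenever
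$$r\ge R(l)+\rho/5=4+(4H/3+1/5+o(1))\rho.$$
This gives both upper bounds on $r$, and admissibility gives the upper bound on $x$. By (b), $r\ge4+\rho/4-O(\rho^2)$ after $1/\mu$ steps. Part (c) with $l=\sqrt\rho/4$ then gives the lower bound on $x$. ∎

#### A.2.6 Proof of Lemma 4.5

We will choose constants $H_1$ and then $H>H_1+3$. Here $o(1)$ refers to $\rho\to0$ with $H$ fixed. Lemmas 4.2 and A.3 apply while $\max_kr_k\le H$.

An unlocked block gains at least $\varepsilon$ in $r_k$ per step. So the conclusion holds unless some block is still unlocked at the first time when $\max_kr_k>H-1$. We bound the measure of this event for block 1. The argument for block 2 is identical.

**Step 1: the unlocked block is the larger one.** While block 1 is unlocked, it passes through three ranges.

- If $r_1\le4-\rho$, then $|c_1'|\le(1-\rho/2)|c_1|+O(\rho^2)$, so $c_1=O(\rho)$.
- The range $4-\rho<r_1<4+\rho/8$ lasts $O(\rho/\varepsilon)$ steps, and admissibility gives $c_1^2=O(\rho)$ there.
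- Afterwards $|c_1|<\rho^{2/3}$.

There are at most $H/\varepsilon$ steps in all. By (2), $r_2-r_1$ increases by at most $O(\eta^2(c_1^2+\rho^2))$ per step. Summing, we obtain
$$r_2\le r_1+O(\rho^{1/3}),\qquad c_1=O(\sqrt\rho),\qquad r_1+\varepsilon\le r_1'\le(1+4\varepsilon)r_1.\tag{14}$$
On our event, block 1 therefore stays unlocked until $r_1\ge H-2$. Let $\mathcal S_1$ be the part of the event on which $|c_2|\le\delta$ at all times before $r_1$ reaches $H_1$. Let $\mathcal S_2$ be the rest.

**Step 2: volume expands while both blocks are quiet.** While $|c_2|\le\delta$, (8) gives $\lambda_k\ge0.49r_k$ for both $k$. Hence $|\det D\Psi|\ge r_1/20$. By (F1) and (F2), each such step contributes a factor of at most $20\mathfrak m/r_1$ when we pull back a set.

The $O(1/\varepsilon)$ steps with $r_1\le60\mathfrak m$ contribute at most $e^{C_2/\varepsilon}$, where $C_2$ depends only on $h$. Every other step contributes at most $1/3$. Use (14) to count these steps, and sum over the possible hitting times. This gives
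$$|\mathcal S_1|\le\varepsilon^{-C}\exp\Big(\frac{C_2-\frac14\log(H_1/61\mathfrak m)}{\varepsilon}\Big).$$
Choose $H_1$ so that this is at most $\frac14e^{-\Lambda/\varepsilon}$.

On $\mathcal S_2$, let $\tau$ be the first time with $|c_2|>\delta$, and let $\mathcal N$ be the set of resulting states $\theta_\tau$. The same argument gives
$$|\mathcal S_2|\le\varepsilon^{-C}e^{C_2/\varepsilon}|\mathcal N|.\tag{15}$$

**Step 3: a spectral gap after time $\tau$.** Admissibility gives $r_2(\tau)\ge Q(\delta)-\rho/4$, so block 2 is locked. By (14), from then on
$$\lambda_1=r_1/2+o(1)\ge Q(\delta)/2-o(1).$$
By Lemma A.3(c), at each later time either $|c_2|\ge\delta/4$ or $r_2\le R(\delta/4)+o(1)$. In the first case $\lambda_2\le\lambda_1(1-T(\delta/4)^2)+o(1)$. In the second case $\lambda_2\le R(\delta/4)/2+o(1)$. Thus, for an absolute constant $\sigma>0$,
$$\lambda_1-1\ge\max(1,|1-\lambda_2|)+\sigma.\tag{16}$$
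For every state in $\mathcal N$, (14) and (16) hold for at least $n=\lfloor\log((H-2)/H_1)/(4\varepsilon)\rfloor$ steps.

**Step 4: the set $\mathcal N$ is thin.** Say that $\xi$ is *in the cone at $\theta$* if its component along $e_1(\theta)$ is at least as long as its orthogonal component. Take two trajectories started in $\mathcal N$, with difference $\xi_t$. Suppose that $\xi_t$ is in the cone at $\theta_t$ and that $\|\xi_t\|\le\rho^{1/4}\sqrt\eta$.

The derivative $D\Psi$ is $O(\eta^{-1/2})$-Lipschitz where $\eta N$ is bounded. So (8) gives
$$\xi_{t+1}=\big(I-\lambda_1e_1e_1^T-\lambda_2e_2e_2^T+o(1)\big)\xi_t .$$
The vector $e_1$ moves by $O(\eta)$ in one step. By (16), $\xi_{t+1}$ is in the cone at $\theta_{t+1}$, and its $e_1$-component has grown by a factor of at least $1+\sigma/2$.

The two values of $c_1$ differ by $\sqrt{N_1}\,e_1^T\xi_{t+1}+O(\|\xi_{t+1}\|^2)$, and both are $O(\sqrt\rho)$. Hence $\|\xi_{t+1}\|=O(\sqrt{\rho\eta})\le\rho^{1/4}\sqrt\eta$, so the argument can be repeated. If our two hypotheses hold at time 0, then $n$ repetitions give $\|\xi_0\|\le(1+\sigma/2)^{-n}$.

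Cover $\mathcal N$ by $\varepsilon^{-C}$ balls of diameter $\rho^{1/4}\sqrt\eta$. On each ball, one fixed direction lies in all the cones. Each line in that direction meets the part of $\mathcal N$ in the ball in a set of diameter at most $(1+\sigma/2)^{-n}$. By Fubini's theorem,
$$|\mathcal N|\le\varepsilon^{-C}(1+\sigma/2)^{-n}.$$
Since $\sigma$ and $C_2$ do not depend on $H$, we can choose $H$ so that (15) is at most $\frac14e^{-\Lambda/\varepsilon}$. Adding the bounds for the two blocks proves the lemma. ∎

### A.3 Proof of Theorem 4.7

Let $G=\nabla F(W)$ and $B=AA^T-VV^T$. We use the exact identities
$$W'=W-\eta(A^TAG+GV^TV)+\eta^2GW^TG,\qquad B'=B+\eta^2(VG^TGV^T-AGG^TA^T),\tag{17}$$
$$(A^TA)^2=WW^T+A^TBA,\qquad(V^TV)^2=W^TW-V^TBV.\tag{18}$$
Constants in this proof may depend on $\theta_0$.

Since $|\ell'|,\ell''\le\ell$, we have $\|\nabla L\|\le C\sqrt N L$ and $\|\nabla^2L\|\le C(1+N)L$. If $\eta(1+N)L$ is small, the outputs change by at most 1 along a step. Then $L$ changes by a bounded factor along the step, and
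$$L(\theta')\le L(\theta)-\tfrac\eta2\|\nabla L\|^2.\tag{19}$$
It therefore suffices to prove $(1+N)L\le C/\gamma$, assuming (19) at all earlier steps. For small $\delta_0$, induction then gives (19) forever.

**Balance.** As in Ji & Telgarsky (2019), (17) and (19) give $\|B_t-B_0\|\le2\eta L(\theta_0)$. The matrix $B_0$ has two positive and two negative eigenvalues. Since $AA^T\succeq B$ and $VV^T\succeq-B$, it follows that $A^TA,V^TV\succeq I/C$.

While $c_1,c_2$ are bounded, the off-diagonal and diagonal entries of (18) give
$$a_1^Ta_2,\ v_1^Tv_2=O(1),\qquad\|a_k\|^2,\ \|v_{\bar k}\|^2=|m_k|+O(1).$$
In particular $N_k\asymp N$. Suppose $\gamma|m_1|,\gamma|m_2|\le U$ for a constant $U$. By (4) and (5),
$$|c_k'|\le(1-\eta N/C_U)|c_k|+C_U\eta N\gamma.$$
So $c_k$ stays bounded, and it is $O_U(\gamma)$ for $t\ge1/\varepsilon$. For these times, (17) gives
$$m_k'=m_k+2\varepsilon p_k|m_k|+O_U(\varepsilon).\tag{20}$$

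**Growth of both margins.** We have
$$2m_1=(b_1^++b_1^-)^T(b_2^++b_2^-),\qquad2m_2=(b_1^+-b_1^-)^T(b_2^+-b_2^-).$$
The planes spanned by the initial $b_1^+,b_2^+$ and by the initial $b_1^-,b_2^-$ meet only at 0. So Lemma A.2, with $\iota$ small, makes both $m_k(t_0)$ larger than any prescribed constant.

Take that constant large compared with the error in (20) for $U=1$. While $\gamma\max_km_k\le1$, we have $p_k\ge1/2$. Both $m_k$ then grow by a factor of at least $1+\varepsilon/2$ per step, and
$$\log m_k'-\log m_k=2\varepsilon+O(\varepsilon/m_k+\varepsilon\gamma N).$$
The errors have bounded sum, so $m_1\asymp m_2$ when $\gamma\max_km_k$ reaches 1.

From then on, the error in (20) is negligible for small $\gamma$. Each $m_k$ increases, by a factor of at most $1+5\varepsilon$ per step. While $\gamma m_k\le20$, the factor is at least $1+e^{-21}\varepsilon$. Hence both $\gamma m_k$ exceed 20 within $O(1/\varepsilon)$ further steps, and they remain below a constant $U$. At that time $L\le4e^{-19}$, and $N\le C/\gamma$ has held throughout.

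**Final phase.** We use the margin argument of Lyu & Li (2020). All signed outputs $z$ now exceed 17, so $S=-\sum z\ell'(z)\ge8L$. By homogeneity, $2S=-\theta^T\nabla L\le\sqrt N\|\nabla L\|$. Therefore
$$\frac{N'-N}N=\frac{4\eta S+\eta^2\|\nabla L\|^2}{N}\le\eta\|\nabla L\|^2\Big(\frac1S+\frac\eta N\Big)\le\frac{L(\theta)-L(\theta')}{L(\theta)} .$$
So $NL$ no longer increases, and (19) holds forever. It follows that $\nabla L\to0$. Since $A^TA\succeq I/C$, also $G\to0$, and so $p_1,p_2\to0$. Each $p_k$ is a positive combination of the values $-\ell'(z)$ on task $k$. Thus all signed outputs tend to infinity and $L\to0$. ∎

### A.4 Proof of Theorem 4.8

The component of the output layer along $\mathbf 1$ does not move and does not affect the loss. We discard it, so that $A\in\mathbb R^{h\times2}$, the logits are $o_j^TW\mathbf x$, and (17) and (18) hold. Write
$$W=sI+cJ+Z,\qquad r=\tfrac34\eta N,\qquad D=16A^TBA/N^2,\qquad\tau=\tfrac32T(c),$$
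where $Z$ is symmetric and traceless. Let $D_0$ be the traceless part of $D$. Symmetric traceless matrices anticommute with $J$. Consider the conditions

- (R1) $s>0$, the pair $(r,c)$ is locked and admissible with $H=5$, and $r\le4+10\rho$;
- (R2) $\|B\|_F\le\rho/\eta$;
- (R3) $\|Z-cD_0J\|\le\rho^{3/2}|c|$.

We start from a state that satisfies them strictly and has $r<4+\rho$. These states form an open set. To see that it is nonempty, let $A$ have orthogonal columns of equal length and let $V$ be $A$ times a rotation, chosen so that $r=4+\rho/2$ and $c=\sqrt\rho$. Then $B=0$ and $Z=0$. We show by induction that (R1)–(R3) persist.

**Expansions.** The conditions give $\rho^{2/3}\le|c|=O(\sqrt\rho)$, $D=O(\rho)$ and $Z=O(\rho|c|)$. Taking square roots in (18) first gives $N=4s(1+O(\rho))$ and $A^TA,V^TV=s(I+O(\rho))$. The identity $BV=AW-VV^TV$ then gives $V=A+O(\rho\sqrt s)$. Substituting this back into (18),
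$$A^TA=s\big(I+D/2+O(\rho^2)\big),\qquad V^TV=s\big(I-D/2+O(\rho^2)\big),\qquad r=3\eta s+O(\rho^2).$$

At each pair of datapoints, the logit of the third class is lower by order $1/\eta$. Its contribution to $F$ and its derivatives is smaller than any power of $\eta$. Otherwise, pair $j$ has the binary loss of Section 3.1, with
$$c_j=(Ju_j)^TWu_j=c+(Ju_j)^TZu_j,\qquad m_j=(Ju_j)^TWJu_j=s+O(\|Z\|).$$
We have $\sum_ju_ju_j^T=\frac32I$ and $\sum_j\big((Ju_j)^TZu_j\big)Ju_ju_j^T=\frac34Z$. So (4) gives
$$G=\tau J+\tfrac38Z-\tfrac32\gamma I+O(\rho^2|c|),\qquad\langle G,W\rangle=6T(c)^2-\rho r+O(\rho^2).\tag{21}$$

**Condition (R1).** Use the $J$-component of the first identity in (17), together with $N'=N-4\eta\langle G,W\rangle+\eta^2\|\nabla L\|^2$ and $\|\nabla L\|^2=\tau^2N(1+O(\rho))$. We obtain
$$c'=c-rT(c)+O(\rho^2),\qquad r'=r+\tfrac94\eta^2\big[\tfrac{16}3\rho-rT(c)^2+O(\rho^2)\big].$$
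Lemma A.3 preserves the conditions on $(r,c)$. The value $s\asymp1/\eta$ changes by $O(1)$, so it stays positive.

**Condition (R2).** By (R3) and (21), the symmetric traceless part of $G$ is $\frac\tau2D_0J+O(\rho^{3/2}|\tau|)$. Hence the traceless parts of $GG^T$ and $G^TG$ are $\tau^2D_0$ and $-\tau^2D_0$, up to $O(\rho^{3/2}\tau^2)$. Their scalar parts are equal, with value $\tau^2(1+O(\rho))$.

Let $U$ be the polar factor of $A$, and let $\Pi B=U(U^TBU)_0U^T$, where the subscript denotes the traceless part. Then $\Pi$ is an orthogonal projection on symmetric matrices, and (17) gives
$$B'=(1-\eta^2\tau^2)B-2\eta^2\tau^2\,\Pi B+O\big(\eta^2\tau^2\rho^{3/2}/\eta\big).$$
Thus
$$\|B'\|_F\le(1-\eta^2\tau^2)\|B\|_F+C\eta^2\tau^2\rho^{3/2}/\eta\le\rho/\eta.$$

**Condition (R3).** The symmetric traceless component of the first identity in (17) is
$$Z'=(1-r/4)Z-\tfrac r3\tau D_0J+O(\rho^2|c|)=-cD_0J+O(\rho^2|c|).$$
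Also $c'=-c(1+O(\rho))$ and $D'=D+O(\rho^2)$. So $Z'-c'D_0'J=O(\rho^2|c'|)$, which preserves (R3).

**Conclusion.** The signed logit differences of each pair are $\pm c(1+O(\rho))+O(\rho)$. Since $|c|\ge\rho^{2/3}$ and $c$ alternates in sign, exactly one point of each pair is misclassified, and every prediction changes at each step.

The Gram matrix of the vectors $\sqrt\eta\,\nabla c_j$ has entries $2\eta s(u_i^Tu_j)^2+O(\rho)$, so its top eigenvalue is $3\eta s+O(\rho)=4+O(\rho)$. Each pair has curvature $\frac12+O(\rho)$ in $c_j$, and the remaining terms of $\eta\nabla^2L$ are $O(\eta)$, as in (8). Therefore $\eta\lambda_1^H=2+O(\rho)$. ∎
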